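\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\allowdisplaybreaks

\begin{document}
\title{Limits of Optimal Liquidation with Metastable Regime Switching:\\ Nested Dark Pools and Singular Terminal Values}
\author{Claude}
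\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which systems of backward stochastic differential equations arise as limits of quadratic liquidation problems with regime switching. The Markov chain may have any finite number of states, provided that it equilibrates rapidly into $\ell$ metastable regimes. Uniform bounds on the price impact are replaced by a tightness condition on cumulative liquidity. For constant coefficients, the limits are exactly the systems generated by nested dark pools, in which rounds of trading alternate with news about the next regime. Such a limit has the usual dark pool form if the liquidity offered while the next regime is uncertain is negligible, and the converse holds in the absence of cost-free pools. For $\ell\ge2$, no finite number of rounds suffices. For convergent sequences with random coefficients in which normal liquidity returns within a time $\epsilon_n\to0$, the limit system has a unique nonnegative, locally bounded solution with singular terminal values. The constrained values converge to it if $\epsilon_n\log\eta_n^\star\to0$, where $\eta_n^\star\ge1$ bounds the impact. This condition is sharp: without it, the limit can have an earlier deadline.
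\end{abstract}

{\bf AMS Subject Classification:} 93E20, 60H30, 60J27, 91G80

{\bf Keywords:} optimal liquidation, regime switching, dark pools, metastability, systems of BSDEs, singular terminal values

\section{Introduction and overview}
An investor who must close a position $x_0$ by time $T$ solves
\begin{equation}\label{cost}
\E\left[\int_0^T\big(\eta_t^{\alpha_t}\xi_t^2+\lambda_t^{\alpha_t}X_t^2\big)\dd t\right]\to\min_\xi
\end{equation}
subject to
\begin{equation}\label{state}
X_t=x_0-\int_0^t\xi_s\dd s,\qquad X_T=0.
\end{equation}
Here $\alpha$ is a Markov chain on a finite set $S$ with generator $Q$, $\eta$ is the temporary price impact and $\lambda$ measures risk. This is the model of Almgren and Chriss \cite{AC} with regime switching. Fu, Shi and Xu \cite{FSX} show that its value in state $k$ is $U_0^kx_0^2$, where $U$ is the unique positive solution of the BSDE system
\begin{equation}\label{micro}
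-\dd U_t^k=\Big(\lambda_t^k-\frac{(U_t^k)^2}{\eta_t^k}+(QU_t)^k\Big)\dd t-(Z_t^k)^\top\dd W_t,\qquad k\in S,
\end{equation}
with $\lim_{t\nearrow T}U^k_t=+\infty$. They also allow a dark pool, in which orders are executed at Poisson times with an adverse selection coefficient $\gamma$; see \cite{HN,KS}. If $Y$ is a component of the solution and $\Psi$ its jump, the pool contributes
\begin{equation}\label{poolterm}
-\int\frac{(Y+\Psi(e))^2}{\gamma(e)+Y+\Psi(e)}\,\nu(\mathrm de)
\end{equation}
to the driver.

Most work on such equations fixes a model and proves that it is well posed. Minimal solutions are constructed by penalization in \cite{AJK,KP}, and uniqueness is proved in \cite{FSX,GHS,GP}. Recent extensions treat matrix-valued equations \cite{AKPP,FRSX} and regime switching over an infinite horizon \cite{CFX}. However, a model with a few regimes summarizes a market with many short-lived states, whose liquidity may differ by orders of magnitude. This raises two questions. Which $\ell$-dimensional systems can describe such a market? And does the singular terminal value survive the reduction?

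We address both questions for chains that equilibrate within a short time $\theta$ into $\ell$ long-lived regimes, and whose cumulative liquidity is tight (Assumption \ref{ass}). Our markets contain no dark pool. Theorem \ref{thm:reduction} reduces the penalized system \eqref{micro}, with random coefficients, to $\ell$ equations. The error is $O(\theta^{1/3})$, uniformly in the number of states and in the bounds on $\eta$. This is the tool for our four main results, of which the first three concern constant coefficients.
\begin{enumerate}
\item The possible limits of the penalized problems are exactly the systems generated by \emph{nested dark pools} (Theorem \ref{thm:class}). A nested pool takes no time. It consists of several rounds of trading, and the investor learns about the next regime between rounds.
\item The limit consists of an exchange, regime switches and terms of the type \eqref{poolterm} if negligible liquidity is offered while the next regime is uncertain. In the absence of cost-free pools, this condition is also necessary (Theorem \ref{thm:collapse}). So regime switching alone produces the dark pool term of \cite{FSX}.
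\item For $\ell\ge2$, each further round produces new limits, and some limits need infinitely many rounds (Theorem \ref{thm:hierarchy}). Nothing of this kind happens for a single equation.
\item Suppose that the penalized problems converge, possibly with random coefficients, and that normal liquidity returns within a time $\epsilon_n\to0$ (Assumption \ref{ass:rec}). Then the limit system has a unique singular solution. The constrained values converge to it if the impact is bounded by $e^{o(1/\epsilon_n)}$ (Theorem \ref{thm:singular}). An impact of size $e^{\delta/\epsilon_n}$ can move the deadline from $T$ to $T-\delta$ (Theorem \ref{thm:sharp}).
\end{enumerate}

We now describe the closest work on fast liquidity and the origin of our tools. Fouque, Jaimungal and Saporito \cite{FJS} and Evangelista and Thamsten \cite{ET} accelerate a fixed ergodic factor. To leading order they recover the original type of model with an averaged impact, which for quadratic costs is the harmonic mean. Averaging for chains with two time scales is developed by Yin and Zhang \cite{YZ}. Here the chain and the impact vary freely along the sequence, and the type of the equation changes. Asking for all possible limits is in the spirit of the closure theorem of Camar-Eddine and Seppecher \cite{CS} for diffusion functionals. For $\ell=1$, concatenating pools corresponds, after a change of variable, to monotone convolution, whose limit theorems are due to Anshelevich and Williams \cite{AW}. Our reduction follows the consistency and stability pattern of \cite{BS}. Section \ref{sec:singular} uses a perturbed test function as in \cite{Evans} and a convexity argument of Marcus and V\'eron \cite{MV}.

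After the notation and the standing assumption, Section \ref{sec:unconstrained} introduces nested pools and reduces the penalized problem. Section \ref{sec:class} classifies the limits. Section \ref{sec:singular} treats the liquidation constraint.

\subsection*{Notation}
{\bf Markets.} Let $W$ be a Brownian motion with augmented filtration $\mathbb G=(\cG_t)$. A \emph{market} is a tuple $(S,Q,\eta,\lambda)$ as above, with $\alpha$ independent of $W$. The processes $\eta^k,\lambda^k$ are $\mathbb G$-predictable, $0\le\lambda^k\le\lambda^\star$, and $\eta^k$ is bounded and bounded away from zero. The constant $\lambda^\star$ is fixed throughout, whereas the bounds on $\eta$ depend on the market. The market has \emph{constant coefficients} if all $\eta^k,\lambda^k$ are constants.

The filtration of $(W,\alpha)$ is $(\cF_t)$, and $P_t=e^{tQ}$. Under $\E_{s,\mu}$ the chain has law $\mu$ at time $s$. The \emph{cumulative liquidity} is
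\[
R_{s,t}=\int_s^t\frac{\mathrm du}{\eta_u^{\alpha_u}},\qquad \mathrm dR_u=\frac{\mathrm du}{\eta_u^{\alpha_u}}.
\]

{\bf Vectors and functions.} Let $\cM=\{1,\dots,\ell\}$. We write $e_i$ for the unit vectors of $\mathbb R^\ell$, $\one=\sum_ie_i$, and $\Delta$ for the probability simplex. For a law $\pi$ and a function $v$ on $S$, put $\pi v=\sum_k\pi_kv^k$. Continuous functions on $[0,\infty)^\ell$ carry the topology of locally uniform convergence.

{\bf Solutions.} We suppress the $Z$-component of a solution of
\begin{equation}\label{macro}
-\dd Y_t^i=f_t^i(Y_t)\dd t-(Z_t^i)^\top\dd W_t,\qquad i\in\cM.
\end{equation}
A supersolution (subsolution) satisfies \eqref{macro} with $f_t^i(Y_t)$ replaced by a larger (smaller) bounded process.

{\bf Convention.} The constant $C$, and the constant in $O(\cdot)$, depend only on $T,\ell,K,\lambda^\star$ and the size of the terminal penalty.

Every market in this paper satisfies the following assumption.
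\begin{ass}\label{ass}
There are $K>0$, $0<\theta\le\min\{1/8,T^{3/2}\}$, laws $\pi^1,\dots,\pi^\ell$ on $S$ and a map $p:S\to\Delta$ such that, for all $k\in S$ and $i\in\cM$,
\begin{enumerate}
\item[(i)] $\|P_\theta(k,\cdot)-\sum_jp_j(k)\pi^j\|_1\le K\theta$;
\item[(ii)] $\pi^iP_u(1-p_i)\le K(u+\theta)$ for $u\ge0$;
\item[(iii)] $\E_{s,\pi^i}[1\wedge R_{s,t}\,|\,\cG_T]\le K(t-s+\theta)$ for $0\le s\le t\le T$.
\end{enumerate}
\end{ass}
By (i), a chain started at $k$ settles within time $\theta$ into regime $j$ with probability about $p_j(k)$. By (ii), regimes last a time of order one. Condition (iii) allows arbitrarily liquid spells, as long as they are not too frequent.

For example, (i) and (ii) hold if $S$ splits into $\ell$ rapidly mixing blocks with bounded total jump rates between them. In this \emph{two-time-scale} case, $p_j$ is the indicator of the $j$-th block. In general $p(k)$ need not be near a vertex of $\Delta$, and there are states in which the next regime is still undecided.

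\section{The unconstrained problem and its reduction}\label{sec:unconstrained}

\subsection{Nested dark pools}
For $r\ge0$ put
\[
\phi_r(y)=\frac{y}{1+ry},\qquad\phi_\infty=0.
\]
For $0<r<\infty$ we have $\phi_r(y)x^2=\min_\beta\{\beta^2/r+y(x-\beta)^2\}$. Thus $\phi_r$ turns the value after an execution with $\gamma=1/r$ into the value before it. We call $r$ the \emph{size} of the pool. A pool of infinite size is \emph{cost-free}.

\begin{definition}\label{def:pool}
Let $\cN_0$ be the convex hull of the coordinate functions $y_1,\dots,y_\ell$ on $[0,\infty)^\ell$, and let
\[
\cN_{d+1}=\operatorname{conv}\{\phi_r\circ F:\ 0\le r<\infty,\ F\in\cN_d\}.
\]
The closure $\cN$ of $\bigcup_d\cN_d$ is the set of \emph{nested pools}. Let $\cD$ be the closure of the set of drivers
\begin{equation}\label{elementary}
f^i(y)=\lambda^i+c^i\big(F^i(y)-y_i\big),\qquad \lambda^i\in[0,\lambda^\star],\quad c^i\ge0,\quad F^i\in\cN,\quad i\in\cM.
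\end{equation}
Define $\cD_d$ in the same way with $\cN_d$ in place of $\cN$. For $f\in\cD$ put $\|f\|=\max_i(f^i(0)-f^i(e_i))$.
\end{definition}
An element of $\cN_d$ is a finite tree with at most $d$ rounds. In each round the investor receives a signal and then trades in a pool. After the last round the new regime is drawn. In \eqref{elementary}, such episodes occur at rate $c^i$ in regime $i$.

By induction, every $F\in\cN_d$ is smooth and concave, and
\begin{equation}\label{basic}
F(0)=0,\qquad q:=\nabla F(0)\in\Delta,\qquad 0\le\partial_jF\le q_j.
\end{equation}
Here $q$ is the law of the new regime. It follows that $\cN$ is compact, convex and stable under $F\mapsto\phi_r\circ F$.

\begin{lemma}\label{lem:drivers}
(1) If $F\in\cN_d$, then $F(te_j)=\int_{[0,\infty)}\phi_r(t)\,\mu_j(\mathrm dr)$ for a measure $\mu_j$ of mass $q_j$.

(2) Let $f\in\cD$ and $\|f\|\le\kappa$. Then $f^i$ is concave and nonincreasing in $y_i$. It is nondecreasing and $\kappa$-Lipschitz in every other variable, and it is jointly concave. Moreover,
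\begin{equation}\label{growth}
f^i(y)\ge f^i(0)-\kappa(y_i+y_i^2),\qquad f^i(z\one)\le\lambda^\star\quad(z\ge0).
\end{equation}
These drivers are uniformly bounded and uniformly Lipschitz on bounded sets, and form a compact set.
\end{lemma}
\begin{proof}
(1) By induction, $t\mapsto F(te_j)$ is either zero or a rational function that maps the upper half-plane into itself and has no pole in $[0,\infty)$. Hence it equals $a+bt+\sum_mc_m/(x_m-t)$ with $b\ge0$, $c_m>0$ and $x_m<0$. Since it vanishes at $0$, it equals $b\phi_0(t)+\sum_mc_mx_m^{-2}\phi_{1/|x_m|}(t)$. The total mass is the derivative at $0$.

(2) By density, it suffices to prove concavity, monotonicity and the inequalities for \eqref{elementary} with $F^i\in\cN_d$. For $j\ne i$, \eqref{basic} gives $q_j\le1-q_i\le1-F^i(e_i)$. This yields the Lipschitz bound. The first inequality in \eqref{growth} follows from $F^i(y)\ge F^i(y_ie_i)$, part (1) with the missing mass placed at $r=\infty$, and
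\[
t-\phi_r(t)\le(t+t^2)(1-\phi_r(1)),\qquad r\in[0,\infty].
\]
The other properties are immediate from \eqref{basic}. Together they bound $f^i$ on bounded sets. A nonincreasing concave function that is bounded on $[0,B+1]$ has a correspondingly bounded slope on $[0,B]$. The Arzel\`a--Ascoli theorem now gives compactness.
\end{proof}

We need a comparison principle of the kind proved in \cite{FSX,HP}. Its short proof is in the appendix. It applies to \eqref{micro}, and to \eqref{macro} whenever $f$ is predictable and $\cD$-valued with $\|f\|$ bounded.

\begin{proposition}\label{prop:comp}
Let $g$ be a predictable driver on $[0,\infty)^m$ that is bounded and Lipschitz on bounded sets, uniformly in $(\omega,t)$. Suppose that $g^i$ is nonincreasing in $y_i$, and nondecreasing and $\kappa$-Lipschitz in every other variable. Suppose also that $g^i(0)\ge0$ and $g^i(z,\dots,z)\le\lambda^\star$.
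\begin{enumerate}
\item If $Y$ is a bounded subsolution and $Y'$ a bounded supersolution on $[s,t]$, then
\[
\sum_i\E(Y^i_s-Y'^i_s)^+\le e^{\kappa m(t-s)}\sum_i\E(Y^i_t-Y'^i_t)^+.
\]
\item Every $\cG_t$-measurable terminal value in $[0,M]^m$ has a unique bounded nonnegative solution, and $Y^i_s\le M+\lambda^\star(t-s)$.
\end{enumerate}
\end{proposition}

\subsection{Reduction to $\ell$ equations}
We first record three facts. Let $U$ and $V$ be bounded nonnegative solutions of \eqref{micro} on $[s,t]$, with risk coefficients $\lambda$ and $\lambda'$. Put $\Gamma_u=\exp(-\int_s^u(U_v^{\alpha_v}+V_v^{\alpha_v})\dd R_v)$. It\^o's formula gives
\begin{equation}\label{lin}
U_s^k-V_s^k=\E_{s,k}\Big[\Gamma_t(U_t-V_t)^{\alpha_t}+\int_s^t\Gamma_u(\lambda_u-\lambda'_u)^{\alpha_u}\dd u\,\Big|\,\cG_s\Big].
\end{equation}
In particular, solutions are $1$-Lipschitz in their terminal values for the supremum norm.

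Next, Assumption \ref{ass} implies, for all $u\ge0$,
\begin{equation}\label{mix}
\max_{k}|P_up(k)-p(k)|+\|\pi^iP_u-\pi^i\|_1\le C(u+\theta),\qquad
\Big\|\pi^iP_u-\sum_j(\pi^iP_up_j)\pi^j\Big\|_1\le C\theta.
\end{equation}
Indeed, (i) and (ii) give $P_{u+\theta}p=p+O(u+\theta)$ and $\pi^iP_{u+\theta}=\sum_j(\pi^iP_up_j)\pi^j+O(\theta)$. The case $u=0$ gives $P_\theta p=p+O(\theta)$ and $\pi^iP_\theta=\pi^i+O(\theta)$. Since $P_u$ is a contraction, we may replace $P_{u+\theta}$ by $P_u$ at a cost $O(\theta)$.

Finally, for $y\in[0,\infty)^\ell$, let $V(y)$ be the solution of \eqref{micro} on $[s,t]$ with $\lambda=0$ and $V^k_t(y)=\langle p(k),y\rangle$. For $b>0$, $V(b\one)$ is the value of the control problem with terminal penalty $bX_t^2$ and unit initial position \cite[Section 2]{FSX}. Trading at rate $b/(2\eta)$ until the cumulative liquidity reaches $1/b$ costs $b(1-\frac34x+\frac14x^2)$, where $x=1\wedge bR_{s,t}$. Hence
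\begin{equation}\label{gain}
b-V^k_s(b\one)\ge\tfrac b2\,\E_{s,k}[1\wedge bR_{s,t}\,|\,\cG_s].
\end{equation}

\begin{lemma}\label{lem:window}
The map $y\mapsto V_s^k(y)$ has a version that belongs to $\cN$ almost surely.
\end{lemma}
\begin{proof}
Take a partition $s=u_0<\dots<u_N=t$ of mesh $\delta$. Put $\widehat V_N^k=\langle p(k),\cdot\rangle$ and
\[
\widehat V_m^k=\E_{u_m,k}\big[\phi_{R_{u_m,u_{m+1}}}\circ\widehat V_{m+1}^{\alpha_{u_{m+1}}}\,\big|\,\cG_{u_m}\big].
\]
A conditional expectation of a random element of the compact convex set $\cN$ lies in $\cN$. Hence $\widehat V_0^k\in\cN$.

Fix $y$ and write $v_u=V_u^{\alpha_u}(y)$. Then $v_{u_m}=\E[v_{u_{m+1}}-\int_{u_m}^{u_{m+1}}v_u^2\dd R_u\,|\,\cF_{u_m}]$. The map $\phi_r$ is $1$-Lipschitz, and $|\phi_r(v)-v+rv^2|\le r^2v^3$. So, with $C'$ depending on the market and on $y$,
\[
\E|\widehat V_0^k(y)-V_s^k(y)|\le C'\delta+C'\sum_m\int_{u_m}^{u_{m+1}}\E_{s,k}|v_u-v_{u_{m+1}}|\dd u .
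\]
The right side tends to zero with $\delta$, because $v$ is bounded and right-continuous. Along a subsequence, convergence holds almost surely at all rational $y$. Since $V_s^k$ is Lipschitz in $y$ and $\cN$ is compact, the claim follows.
\end{proof}

Set $h=T/\lceil T\theta^{-2/3}\rceil$ and $t_m=mh$, so that $\theta\le\frac12\theta^{2/3}\le h\le\theta^{2/3}$. On each window $(s,t]=(t_m,t_{m+1}]$, define the \emph{effective driver} by
\begin{equation}\label{effective}
f^i(y)=\frac1h\E_{s,\pi^i}\Big[\int_s^t\lambda_u^{\alpha_u}\dd u\,\Big|\,\cG_s\Big]+\frac{\pi^iV_s(y)-y_i}{h}.
\end{equation}
It is predictable, and it is $\cD$-valued by Lemma \ref{lem:window}. Comparing $V(e_i)$ with $0$ in \eqref{lin} gives
\[
\pi^iV_s(e_i)\ge\E_{s,\pi^i}[p_i(\alpha_t)-1\wedge R_{s,t}\,|\,\cG_s]\ge1-4Kh.
\]
Thus $\|f\|\le4K$.

\begin{theorem}\label{thm:reduction}
Let Assumption \ref{ass} hold, and let $T'\le T$ and $L\in[0,\infty)^\ell$. Let $U$ solve \eqref{micro} with $U_{T'}^k=\langle p(k),L\rangle$. Let $Y$ solve \eqref{macro} with the driver \eqref{effective} and $Y_{T'}=L$. Then, almost surely,
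\[
\sum_k\pi_k^i|U_t^k-Y_t^i|\le C\theta^{1/3},\qquad t\le T',\quad i\in\cM.
\]
\end{theorem}
\begin{proof}
Put $\bar U^i=\pi^iU$. All solutions below are bounded by $C$, so $0\le1-\Gamma_u\le C(1\wedge R_{s,t})$ in \eqref{lin}. Taking $V=0$ there, and using (iii) and \eqref{mix}, we obtain
\begin{equation}\label{drift}
|\bar U_s-\E[\bar U_t|\cG_s]|\le C(t-s+\theta),\qquad s\le t\le T'.
\end{equation}
The same bound holds for $Y$, since $f(Y)$ is bounded.

{\bf Step 1: $U$ is almost constant within each regime.}
For $t\le T'-\theta$, put $z=\E[\bar U_{t+\theta}|\cG_t]$. Apply \eqref{lin} on $[t,t+\theta]$ with $V=0$. Conditions (i) and (iii) give
\[
U_t^k-\langle p(k),z\rangle\le C\theta\quad\text{for all }k,\qquad \pi^i\big(U_t-\langle p,z\rangle\big)\ge-C\theta.
\]
For $t>T'-\theta$, the same bounds hold with $z=L$, by \eqref{lin} on $[t,T']$ and \eqref{mix}. In both cases they imply $\pi^i|U_t-\langle p,z\rangle|\le C\theta$. Since $\pi^i(1-p_i)\le K\theta$, we conclude that
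\begin{equation}\label{flat}
\pi^i|U_t-\bar U_t^i|+\pi^i|U_t-\langle p,\bar U_t\rangle|\le C\theta.
\end{equation}

{\bf Step 2: one window.}
Let $[s,t]=[t_m,t_{m+1}]\subset[0,T']$. Put $y=\E[\bar U_t|\cG_s]$ and $D_m=\E[|\bar U_t-y|\,|\,\cG_s]$. The solution with $\lambda=0$ and terminal value $\langle p,y\rangle$ equals $V_s(y)$ at time $s$. This follows from uniqueness for simple $\cG_s$-measurable $y$, and from the Lipschitz property in general.

Apply \eqref{lin} to $U$ and this solution, average with $\pi^i$, and split the terminal difference as
\[
\big(U_t-\langle p,\bar U_t\rangle\big)+\langle p,\bar U_t-y\rangle.
\]
By \eqref{mix}, the law of $\alpha_t$ is within $C\theta$ of a mixture of the $\pi^j$. So the first part contributes $O(\theta)$, by \eqref{flat}. The second part has conditional mean zero, because $\alpha$ and $W$ are independent. Its contribution is therefore at most
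\[
C\,\E_{s,\pi^i}\big[(1\wedge R_{s,t})|\bar U_t-y|\,\big|\,\cG_s\big]\le ChD_m,
\]
where we first condition on $\cG_T$ and use (iii). Replacing $\Gamma$ by $1$ in the integral of $\lambda$ costs $O(h^2)$. Altogether,
\begin{equation}\label{cons}
\bar U_s=y+hf(y)+O(h^2+hD_m+\theta).
\end{equation}
Define $y'$ and $D'_m$ in the same way from $Y$. We have $\E[|Y_u-y'|\,|\,\cG_s]\le D'_m+Ch$ for $u\in[s,t]$. On this window $f$ is Lipschitz and $\cG_s$-measurable. Hence $Y$ satisfies \eqref{cons} with $y'$ and $D'_m$.

{\bf Step 3: summation.}
The errors $\varepsilon_m=|\bar U_{t_m}-Y_{t_m}|$ satisfy
\[
\varepsilon_m\le(1+Ch)\E[\varepsilon_{m+1}|\cG_{t_m}]+C(h^2+\theta+hD_m+hD'_m).
\]
At the last grid point in $[0,T']$ the error is $O(h)$, by \eqref{drift}. Also by \eqref{drift},
\[
D_m^2\le\E[|\bar U_{t_{m+1}}|^2|\cG_{t_m}]-|\bar U_{t_m}|^2+Ch.
\]
Thus $\E[\sum_{m'\ge m}D_{m'}^2|\cG_{t_m}]\le C$, and the Cauchy--Schwarz inequality gives $\E[\sum_{m'\ge m}hD_{m'}|\cG_{t_m}]\le C\sqrt h$. The same holds for $D'$. Iterating, we find $\varepsilon_m\le C(\sqrt h+\theta/h)\le C\theta^{1/3}$. Estimate \eqref{drift} extends this to all times, and \eqref{flat} completes the proof.
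\end{proof}

\begin{definition}\label{def:conv}
A \emph{metastable sequence} is a sequence of markets satisfying Assumption \ref{ass} with the same $\ell$ and $K$, and with $\theta_n\to0$. Let $f$ be a predictable $\cD$-valued driver with $\|f\|$ bounded. The sequence \emph{converges to $f$} if
\[
\E\sum_k\pi^i_{n,k}|U^k_{n,t}-Y^i_t|\to0
\]
for all $t\le T'\le T$, $L\in[0,\infty)^\ell$ and $i\in\cM$. Here $U_n$ is as in Theorem \ref{thm:reduction}, and $Y$ solves \eqref{macro} with driver $f$ and $Y_{T'}=L$.
\end{definition}
By Theorem \ref{thm:reduction} and the stability of Lipschitz BSDEs, the sequence converges to $f$ whenever its effective drivers satisfy $f_n(y)\to f(y)$ in $\mathbb P\otimes\mathrm dt$-measure for every $y$.

\section{The classification of the limit systems}\label{sec:class}
In this section all markets have constant coefficients. The effective driver \eqref{effective} is then a single element of $\cD$.

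\subsection{The set of all limits}
\begin{theorem}\label{thm:class}
(1) Every metastable sequence with constant coefficients has a subsequence that converges to some $f\in\cD$. The whole sequence converges to $f\in\cD$ if and only if its effective drivers converge to $f$.

(2) Every $f\in\cD$ is the limit of a metastable sequence with constant coefficients.
\end{theorem}
\begin{proof}
The effective drivers lie in the compact set $\{f\in\cD:\|f\|\le4K\}$, and convergence of the drivers implies convergence of the markets. A driver is determined by its solutions, as one sees by differentiating at the terminal time. This proves (1).

For (2), fix a large $n$ and put $\theta=1/n$. Choose a driver $g$ of the form \eqref{elementary}, with all $F^i\in\bigcup_d\cN_d$, that is within $1/n$ of $f$ on $[0,n]^\ell$.

{\bf Step 1: the market.}
Let $m$ be an integer and $\sigma>0$. Take base states $o_1,\dots,o_\ell$, with impact $m$ and risk coefficient $\lambda^i$ at $o_i$. From $o_i$, the chain enters the tree of $F^i$ at rate $c^i$.

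Each node $\phi_r$ of the tree with $r>0$ is replaced by $m$ consecutive states. Each of these has exit rate $\sigma$, impact $m/(\sigma r)$ and risk coefficient zero. Nodes $\phi_0$ are deleted, convex combinations become transition probabilities, and a leaf $y_j$ leads to $o_j$.

In time to maturity, the equation \eqref{micro} at a tree state reads
\[
\dot u=\sigma\Big(\bar u-u-\frac rmu^2\Big),
\]
where $\bar u$ is the average value of the next state. With the base values frozen, these equations are triangular. Their unique nonnegative equilibrium attracts every nonnegative initial value exponentially fast. It is given by $u=\psi_{r/m}(\bar u)$, where $\psi_r(y)$ is the nonnegative root of $u+ru^2=y$.

Tikhonov's theorem \cite{Tikhonov} states that in this situation the slow variables converge uniformly, as $\sigma\to\infty$, to the solution obtained by inserting the equilibrium. The resulting driver is
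\[
\tilde g^i(y)=\lambda^i-\frac{y_i^2}{m}+c^i\big(\tilde F^i(y)-y_i\big),
\]
where $\tilde F^i$ is $F^i$ with each $\phi_r$ replaced by the $m$-th iterate of $\psi_{r/m}$. This iterate is the implicit Euler scheme for $\dot u=-u^2$, so it converges to $\phi_r$ as $m\to\infty$.

Choose $m$ so that $|\tilde g-g|\le1/n$ on $[0,n]^\ell$. Then take $\sigma$ so large that the base values are within $1/n$ of the solution driven by $\tilde g$, for all times and all $L\in[0,n]^\ell$. Uniformity in $L$ follows from the Lipschitz dependence on $L$. With $\pi^i=\delta_{o_i}$, the values of these markets converge as required in Definition \ref{def:conv}.

{\bf Step 2: Assumption \ref{ass} holds uniformly in $n$.}
Let $K_0\ge1$, depending only on $f$, bound all components of $g-g(0)$ and $\tilde g-\tilde g(0)$ on $[0,1]^\ell$. Let $p_j(k)$ be the probability that the first base state visited from $k$ is $o_j$.

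Then $Qp=0$ at tree states. At $o_i$, \eqref{basic} gives $|Qp_j|\le c^i(1-F^i(e_i))\le K_0$. Hence $|P_up_j-p_j|\le K_0u$, which is (ii).

Increase $\sigma$ so that, from any state and at any time $u\ge\theta$, the chain is outside the base states with probability at most $\theta$. Then $|P_\theta(k,o_j)-p_j(k)|\le(K_0+1)\theta$, which gives (i).

Finally, apply Tikhonov's theorem with $\lambda=0$ on $[0,\theta]$. For large $\sigma$, it gives $1-V_0^{o_i}(\one)\le2K_0\theta$. By \eqref{gain}, $\E_{0,o_i}[1\wedge R_{0,\theta}]\le4K_0\theta$. Cover $[s,t]$ by intervals of length $\theta$. By the Markov property, each contributes at most $(4K_0+1)\theta$. Since $x\mapsto1\wedge x$ is subadditive, (iii) follows.
\end{proof}

\subsection{When the limit is a dark pool system}
We call $f$ a \emph{dark pool driver} if
\begin{equation}\label{LK}
f^i(y)=\lambda^i-a^iy_i^2+\sum_{j\in\cM}\int_{[0,\infty]}\big(\phi_r(y_j)-y_i\big)\,\nu^{ij}(\mathrm dr).
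\end{equation}
Here $\lambda^i\in[0,\lambda^\star]$, $a^i\ge0$, the measures $\nu^{ij}$ are finite for $j\ne i$, and $\int(1\wedge r)\,\nu^{ii}(\mathrm dr)<\infty$. With $\gamma=1/r$,
\[
\phi_r(y_j)-y_i=(y_j-y_i)-\frac{y_j^2}{\gamma+y_j}.
\]
So an atom at $r=0$ is an ordinary regime switch. The other terms are of the type \eqref{poolterm} with $\Psi=y_j-y_i$, together with the compensator of this jump. The exchange has impact $1/a^i$.

\begin{lemma}\label{lem:sep}
A driver $f\in\cD$ is a dark pool driver if and only if each $f^i$ is a sum of functions of one variable.
\end{lemma}
\begin{proof}
Necessity is clear. For sufficiency, write $f^i-f^i(0)=\lim_nc_n(F_n-y_i)$ with $F_n\in\bigcup_d\cN_d$. Let $\mu_{n,j}$ be the measures of Lemma \ref{lem:drivers}(1). Their masses sum to one. Since $f^i(y)-f^i(0)=\sum_j(f^i(y_je_j)-f^i(0))$, we have
\[
f^i(y)-f^i(0)=\lim_n\sum_j\int\big(\phi_r(y_j)-y_i\big)\,c_n\mu_{n,j}(\mathrm dr).
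\]
Evaluation at $e_i$ shows that the measures $c_n\mu_{n,j}$, $j\ne i$, and $\frac r{1+r}c_n\mu_{n,i}$ have bounded masses. Along a subsequence they converge weakly on the compact space $[0,\infty]$.

With respect to the last measure, the integrand is $-(1+r)y_i^2/(1+ry_i)$. For $y\in(0,\infty)^\ell$, all integrands are continuous in $r\in[0,\infty]$. Passing to the limit gives \eqref{LK}, where $a^i$ is the mass of the last limit measure at $0$. The formula extends to the boundary by continuity.
\end{proof}

For $0<\delta<1$, the liquidity offered during a window while the next regime is uncertain is
\[
R^\delta=\int_0^h1_{\{\max_jp_j(\alpha_u)\le1-\delta\}}\dd R_u .
\]

\begin{theorem}\label{thm:collapse}
Let a metastable sequence with constant coefficients converge to $f\in\cD$. If
\begin{equation}\label{U}
\lim_{n\to\infty}\frac1{h_n}\E_{0,\pi_n^i}[1\wedge R_n^\delta]=0\qquad\text{for all }\delta\in(0,1)\text{ and }i\in\cM,
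\end{equation}
then $f$ is a dark pool driver. Conversely, if $f$ has the form \eqref{LK} with $\nu^{ij}(\{\infty\})=0$ for all $i,j$, then \eqref{U} holds.
\end{theorem}
In particular, the limit is a dark pool driver when $\ell=1$ and in the two-time-scale case, since then $R^\delta=0$.

\begin{proof}
By Theorem \ref{thm:class}, the effective drivers $f_n$ converge to $f$. Fix $i$, write $\E=\E_{0,\pi^i_n}$, and drop the index $n$ from the market. On $[0,h]$ put $v_u=V_u^{\alpha_u}(y)$ and $\Gamma_u=\exp(-2\int_0^uv\dd R)$. Differentiate the ordinary differential equation for $V$ once and twice in $y$. The Feynman--Kac formula gives
\begin{equation}\label{second}
\Gamma_u\partial_jv_u=\E[\Gamma_hp_j(\alpha_h)|\cF_u],\qquad
-\partial_j\partial_lf_n^i(y)=\frac2h\,\E\int_0^h\Gamma_u\,\partial_jv_u\,\partial_lv_u\dd R_u\ge0.
\end{equation}

{\bf Sufficiency.}
Let $0<b<1$, $y\in[b,1/b]^\ell$ and $j\ne l$. By \eqref{second} and \eqref{mix}, $0\le\partial_jv_u\le p_j(\alpha_u)+Ch$. By concavity and nonnegativity, $y_j\partial_jv_u\le v_u$. Since $\min(p_j,p_l)\le1-\max_mp_m$, we obtain
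\[
\partial_jv_u\,\partial_lv_u\le\frac{v_u}b\Big(\delta+Ch+1_{\{\max_mp_m(\alpha_u)\le1-\delta\}}\Big).
\]
The measure $2\Gamma v\dd R=-\mathrm d\Gamma$ has mass at most one and is bounded by $(2/b)\dd R$. Using (iii), we find
\[
|\partial_j\partial_lf_n^i(y)|\le Cb^{-2}\Big(\delta+h+\frac1h\E[1\wedge R^\delta]\Big).
\]
Let $n\to\infty$ and then $\delta\to0$. All mixed second differences of $f^i$ vanish, and Lemma \ref{lem:sep} applies.

{\bf Necessity.}
Since there are no cost-free pools, dominated convergence gives $f^i(0)-f^i(b\one)=o(b)$ as $b\downarrow0$. Hence, by \eqref{gain},
\[
\omega(b):=\limsup_n\frac1h\E[1\wedge bR_{0,h}]\to0\qquad\text{as }b\downarrow0.
\]
Let $y\in[0,b/2]^\ell$ and $\zeta_u=\E[1\wedge bR_{0,h}|\cF_u]$. We have $1-\Gamma_h\le1\wedge bR_{0,h}$. Together with \eqref{second} and \eqref{mix}, this gives
\[
\Gamma_u\ge1-\zeta_u,\qquad\partial_jv_u\ge p_j(\alpha_u)-Ch-\zeta_u .
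\]
If $\max_mp_m\le1-\delta$, then two coordinates of $p$ are at least $\delta/\ell$. So, for large $n$ and on the event $\{\sup_u\zeta_u\le\delta/(4\ell)\}$,
\[
\sum_{j\ne l}\int_0^h\Gamma_u\,\partial_jv_u\,\partial_lv_u\dd R_u\ge\frac{\delta^2}{4\ell^2}R^\delta.
\]
We bound the probability of the complementary event by Doob's inequality. With a constant $C_\delta$ independent of $b$, we get
\[
\frac1h\E[1\wedge R^\delta]\le C_\delta\Big(-\sum_{j\ne l}\partial_j\partial_lf^i_n(y)+\frac1h\E[1\wedge bR_{0,h}]\Big).
\]
Average this over $y\in[0,b/2]^\ell$. The derivatives become mixed second differences of $f_n^i$, which tend to zero. The upper limit of the left side is therefore at most $C_\delta\omega(b)$. Letting $b\downarrow0$ proves \eqref{U}.
\end{proof}

\begin{remark}
A single very liquid state, with an exponential holding time and mean cumulative liquidity $r$, acts through the function $\psi_r$ from the proof of Theorem \ref{thm:class}. The classical Stieltjes transform of the Marchenko--Pastur law gives
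\[
\psi_r(y)=\frac{\sqrt{1+4ry}-1}{2r}=\int_0^4\phi_{rx}(y)\,\frac1{2\pi}\sqrt{\frac{4-x}x}\dd x.
\]
Thus an exponentially distributed amount of liquidity acts as a dark pool whose size has a Marchenko--Pastur law. If the state leads to regime $1$ or $2$ with equal probability, the driver contains $\psi_r((y_1+y_2)/2)$ and is not of the form \eqref{LK}.
\end{remark}

\subsection{No finite number of rounds suffices}
\begin{theorem}\label{thm:hierarchy}
If $\ell\ge2$, then $\cD_d\subsetneq\cD_{d+1}$ for every $d\ge0$, and $\bigcup_d\cD_d\subsetneq\cD$.
\end{theorem}
\begin{proof}
{\bf Step 1: an inequality that counts rounds.}
We claim that
\[
\partial_2F(cy)\ge c^{-2d}\,\partial_2F(y),\qquad F\in\cN_d,\quad c\ge1.
\]
This is clear for $d=0$, and it is preserved by convex combinations. Suppose that it holds for $F\in\cN_d$. Concavity gives $F(cy)\le cF(y)$, and hence
\[
\partial_2(\phi_r\circ F)(cy)=\frac{\partial_2F(cy)}{(1+rF(cy))^2}\ge c^{-2d-2}\,\partial_2(\phi_r\circ F)(y).
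\]
This proves the claim. Integrating in $y_2$ gives an inequality that passes to limits: every $f\in\cD_d$ satisfies
\[
f^1(cy+cue_2)-f^1(cy)\ge c^{1-2d}\big(f^1(y+ue_2)-f^1(y)\big),\qquad u\ge0.
\]
Consequently, if $f\in\cD_d$ is smooth and $\partial_2f^1(e_1)>0$, then
\begin{equation}\label{count}
\inf_{c\ge1}c^{2d}\,\partial_2f^1(ce_1)>0.
\end{equation}

{\bf Step 2: drivers that violate it.}
We take $f^1=G-y_1$ for a nested pool $G$, and $f^i=0$ for $i\ne1$.

First let $G_0=y_2$ and $G_{d+1}=\phi_1(\frac12(y_1+G_d))$. Then $G_{d+1}\in\cN_{d+1}$, and the chain rule gives
\[
0<\partial_2G_{d+1}(ce_1)\le(1+c/2)^{-2d-2}.
\]
By \eqref{count}, the corresponding driver lies in $\cD_{d+1}\setminus\cD_d$.

Next let $G(y)=v(1)$, where $\dot v=y_1-v-v^2$ and $v(0)=y_2$. This is the limit of $N$ iterations of $v\mapsto\phi_{1/N}((1-\frac1N)v+\frac1Ny_1)$, so $G\in\cN$. Take $y=ce_1$ with $c\ge4$. Whenever $v\le\sqrt c/2$ we have $\dot v\ge c/2$. Hence $v\ge\sqrt c/2$ on $[\frac12,1]$, and
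\[
\partial_2G(ce_1)=\exp\Big(-1-2\int_0^1v(u)\dd u\Big)\le e^{-\sqrt c/2}.
\]
Since $\partial_2G(e_1)>0$, this violates \eqref{count} for every $d$.
\end{proof}

\section{Convergence of the control problem \eqref{cost}--\eqref{state}\\ and uniqueness for the limit system}\label{sec:singular}
We return to random coefficients and impose the liquidation constraint. Let $\eta_n^\star\ge1$ be an upper bound for the impact in the $n$-th market, and let $U_n^\infty$ be the solution of \eqref{micro} with singular terminal values. By \cite[Section 3]{FSX}, it is the increasing limit of the solutions with constant terminal values, and
\begin{equation}\label{apriori}
U^{\infty,k}_{n,t}\le\frac{\eta_n^\star}{T-t}+\lambda^\star T.
\end{equation}
This bound is not uniform in $n$. To improve it, we assume that illiquid spells end quickly.

\begin{ass}\label{ass:rec}
There are constants $\eta_0,\rho>0$, times $\epsilon_n\to0$ and sets $A_n\subset S_n$ such that $\eta_n^k\le\eta_0$ for $k\in A_n$, and
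\[
\int_0^{\epsilon_n}P_{n,u}(k,A_n)\dd u\ge\rho\,\epsilon_n\qquad\text{for all }k\in S_n.
\]
\end{ass}

A \emph{singular solution} of \eqref{macro} is a nonnegative solution on $[0,T)$ that is bounded on $[0,t]$ for every $t<T$, and whose components all tend to $+\infty$ almost surely at $T$. Singular supersolutions are defined in the same way.

\subsection{The convergence and uniqueness result}
\begin{theorem}\label{thm:singular}
Let a metastable sequence converge to $f$ and satisfy Assumption \ref{ass:rec}. Then \eqref{macro} has a unique singular solution $Y^\infty$. If moreover
\begin{equation}\label{threshold}
\epsilon_n\log\eta_n^\star\to0,
\end{equation}
then $\E\sum_k\pi^i_{n,k}|U_{n,t}^{\infty,k}-Y_t^{\infty,i}|\to0$ for every $t<T$ and $i\in\cM$.
\end{theorem}

The proof rests on an estimate of the time needed to come down from a large terminal value.

\begin{lemma}\label{lem:descent}
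Let Assumption \ref{ass:rec} hold, and put $C_0=4\eta_0/\rho+T+\lambda^\star T^2$. Let $U_n$ be a bounded nonnegative solution of \eqref{micro} on $[0,T']$ with $U^k_{n,T'}\le M$ for all $k$, where $M\ge1$. Then
\[
U^k_{n,t}\le\frac{C_0}{T'-t}\qquad\text{whenever}\quad\rho(T'-t)\ge4\epsilon_n\log(2M).
\]
\end{lemma}
\begin{proof}
Drop the index $n$ and put $\tau=T'-t$. The function
\[
\chi=\int_0^\epsilon\Big(1-\frac u\epsilon\Big)P_u1_A\dd u
\]
satisfies $0\le\chi\le\epsilon/2$. Integration by parts gives $Q\chi\ge\rho-1_A$. Define
\[
\beta(z)=\frac{z^2}{2\eta_0+2\epsilon z},\qquad \dot z=-\rho\beta(z),\quad z(0)=2M,\qquad w^k(\tau)=z-\beta(z)\chi^k+\lambda^\star\tau.
\]
Then $w^k\ge3z/4$. Hence $w^k(0)\ge M$ and $(w^k)^2/\eta^k\ge\beta(z)1_A(k)$. Since $\beta$ is increasing and $\dot z\le0$,
\[
\lambda^k-\frac{(w^k)^2}{\eta^k}+(Qw)^k\le\lambda^\star-\rho\beta(z)=\lambda^\star+\dot z\le\dot w^k.
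\]
By Proposition \ref{prop:comp}, $U_t^k\le z(\tau)+\lambda^\star\tau$. Integrating the equation for $z$ gives
\[
\rho\tau\le\frac{2\eta_0}{z(\tau)}+2\epsilon\log\frac{2M}{z(\tau)}.
\]
Under the stated condition, either $z(\tau)\le1$ or $z(\tau)\le4\eta_0/(\rho\tau)$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:singular}]
Let $Y^{T',M}$ and $U_n^{T',M}$ solve \eqref{macro} and \eqref{micro} with all components equal to $M$ at time $T'$.

{\bf Step 1: minimal and maximal solutions.}
Lemma \ref{lem:descent} and the convergence of the markets give $Y_t^{T',M,i}\le C_0/(T'-t)$. Thus $Y^{T'}=\lim_{M\uparrow\infty}Y^{T',M}$ is finite on $[0,T')$. By comparison, it decreases as $T'$ increases. Put
\[
\underline Y=Y^T,\qquad\overline Y=\lim_{T'\uparrow T}Y^{T'}.
\]
Both solve \eqref{macro} on $[0,T)$. To see this, apply dominated convergence in $Y_s=\E[Y_t+\int_s^tf_u(Y_u)\dd u\,|\,\cG_s]$ and use martingale representation.

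Let $\kappa>0$ bound $\|f\|$. By \eqref{growth}, we may compare with the equation $\dot z=-\kappa(z+z^2)$ in time to maturity. This gives
\begin{equation}\label{twosided}
\frac1{e^{\kappa(T-t)}-1}\le\underline Y_t^i\le\overline Y_t^i\le\frac{C_0}{T-t}.
\end{equation}
So both are singular solutions.

Any singular solution is bounded at each $T'<T$, and hence lies below $\overline Y$. If $Y'$ is a singular supersolution, then $(Y_t^{T,M,i}-Y_t'^i)^+\to0$ boundedly as $t\uparrow T$. Proposition \ref{prop:comp} then gives $Y'\ge\underline Y$.

{\bf Step 2: uniqueness.}
We use the argument of \cite{MV}. By \eqref{twosided}, $\overline Y\le C_1\underline Y$ for a constant $C_1$. Put $a=1/(2C_1)$ and
\[
\widehat Y=(1+a)\underline Y-a\overline Y\ge\tfrac12\underline Y.
\]
The process $\underline Y$ is a convex combination of $\widehat Y$ and $\overline Y$. Concavity therefore gives
\[
(1+a)f^i(\underline Y)-af^i(\overline Y)\ge f^i(\widehat Y).
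\]
So $\widehat Y$ is a singular supersolution, and $\widehat Y\ge\underline Y$ by Step 1. This means $\overline Y\le\underline Y$. We denote the common solution by $Y^\infty$.

{\bf Step 3: convergence.}
Let $t<T''<T'<T$. By \eqref{apriori} and \eqref{threshold}, $U^\infty_{n,T'}$ is bounded by numbers $M_n\ge1$ with $\epsilon_n\log(2M_n)\to0$. For large $n$, Lemma \ref{lem:descent} bounds $U^\infty_{n,T''}$ by $M'=C_0/(T'-T'')$. Hence, for every $M$,
\[
U_{n,t}^{T,M}\le U_{n,t}^\infty\le U_{n,t}^{T'',M'}.
\]
The outer terms converge, in the sense of Definition \ref{def:conv}, to $Y_t^{T,M}$ and to $Y_t^{T'',M'}\le Y_t^{T''}$. As $M\uparrow\infty$ and $T''\uparrow T$, both $Y_t^{T,M}$ and $Y_t^{T''}$ converge boundedly to $Y_t^\infty$.
\end{proof}

\subsection{Sharpness of the condition \eqref{threshold}}
The limit zero in \eqref{threshold} cannot be replaced by any positive bound, even for two states.

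\begin{theorem}\label{thm:sharp}
Let $0<\delta<T$. Consider two states, both left at rate $n$, with $\eta^1=1$, $\eta^2=e^{\delta n}$ and $\lambda=0$. This is a metastable sequence with $\ell=1$ that converges to $f(y)=-y^2/2$. It satisfies Assumption \ref{ass:rec} with $\epsilon_n\log\eta_n^\star=\delta$. Although $Y_t^\infty=2/(T-t)$, in both states we have
\[
\lim_{n\to\infty}U_{n,t}^{\infty,k}=\begin{cases}\dfrac2{T-\delta-t},&0\le t<T-\delta,\\[2mm]+\infty,&T-\delta\le t<T.\end{cases}
\]
\end{theorem}
\begin{proof}
For large $n$, the assumptions hold with $\pi=(\frac12,\frac12)$, $\theta_n=(\log n)/n$, $A_n=\{1\}$, $\epsilon_n=1/n$ and $\rho=1/4$. On a window, $V(y)=y+O(h)$ and $\E_{0,\pi}R_{0,h}=h(1+e^{-\delta n})/2$. So the effective drivers tend to $-y^2/2$.

In time to maturity $\tau$, the singular solution satisfies
\[
\dot u_1=-u_1^2+n(u_2-u_1),\qquad\dot u_2=-e^{-\delta n}u_2^2+n(u_1-u_2).
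\]

{\bf The lower bound.}
Dropping $nu_1$ from the second equation gives $u_2\ge ne^{\delta n}/(e^{n\tau}-1)\ge n$ on $(0,\delta]$. On this interval, $\dot u_1>0$ whenever $u_1=n/2$. Hence both components are at least $n/2$ on $(0,\delta]$.

{\bf The upper bound.}
By \eqref{apriori} with $\lambda^\star=0$, both components are at most $ne^{\delta n}$ at $\tau=1/n$. Put
\[
z(\tau)=n^2e^{\delta n}e^{-(n-1)(\tau-1/n)}.
\]
The pair $(z/n,z)$ is a supersolution as long as $z\ge n^3$. For the second equation this follows from $\dot z=n(z/n-z)$. For the first it follows from
\[
-\frac{z^2}{n^2}+(n-1)z\le-z\le\frac{\dot z}n .
\]
The function $z$ reaches $n^3$ at a time $\tau_n\to\delta$. Constants are supersolutions, so $u_1,u_2\le n^3$ from then on.

We have shown that $U^\infty_{n,T-\delta}\to\infty$, and that $U^\infty_{n,T'}\le n^3$ for every $T'<T-\delta$ and all large $n$. Since $\epsilon_n\log(2n^3)\to0$, Step 3 of the preceding proof applies with the horizon $T-\delta$.
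\end{proof}

\section{Conclusion}
Under Assumption \ref{ass}, we reduced penalized liquidation problems with arbitrarily many states to systems of $\ell$ BSDEs. For constant coefficients, the limits are exactly the systems generated by nested dark pools. The usual dark pool system appears when negligible liquidity is offered while the next regime is uncertain. Without this property, two regimes already give an infinite hierarchy of limits. When normal liquidity returns quickly, the liquidation constraint passes to the limit if the impact is subexponential in the inverse recovery time. Exponentially large impact can bring the deadline forward. These results concern value functions and quadratic costs. We do not claim convergence of optimal strategies or optimality of the exponent in Theorem \ref{thm:reduction}.

\appendix
\section{Proof of Proposition \ref{prop:comp}}
Put $D=Y-Y'$. On $\{D^i>0\}$, the assumptions give $g^i(Y)-g^i(Y')\le\kappa\sum_{j\ne i}(D^j)^+$. The martingale parts are true martingales, since the processes and their drifts are bounded. Tanaka's formula therefore yields, for $u\in[s,t]$,
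\[
\E(D_u^i)^+\le\E(D_t^i)^++\kappa\sum_j\int_u^t\E(D_v^j)^+\dd v.
\]
Summing over $i$ and applying Gronwall's lemma proves the first assertion, and with it uniqueness.

For existence, project every argument of $g$ onto $[0,M+\lambda^\star T]$. The new driver is globally Lipschitz on $\mathbb R^m$, so the equation has a solution \cite{PP}. This solution is bounded, because the driver is bounded. The monotonicity properties are unchanged, so the preceding argument applies to it. The zero process is a subsolution, and the process with all components equal to $M+\lambda^\star(t-s)$ is a supersolution. Hence the solution lies between them, and the projection is never active. \qed

\end{document}
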